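# Clustering with Dependency Constraints: A Trichotomy for Metric Database Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A table that violates its functional dependencies can be repaired by moving its tuples to a conflict-free set of centers. We study the case where each attribute takes values in a finite metric space given in the input, any tuple of values may serve as a center, and the cost is the total weighted distance moved. This is a median problem with center constraints, in which the conflict graph and the metric are built from the same attributes.

We classify every fixed set of functional dependencies by the approximability of this problem. The shape of its canonical basis places it in one of three classes. The first class has a constant-factor approximation. The second has a randomized polylogarithmic approximation and, when tuple weights are written in binary, is NP-hard to approximate within $\Omega(\log n)$. The third is NP-hard to approximate within $2^n$ for binary weights, and within $n^{1-\varepsilon}$ for unit weights with repeated tuples allowed. Here $n$ is the number of tuples plus the number of values.

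## 1 Introduction

Fix a finite set $U$ of attributes and a set $\Sigma$ of functional dependencies over $U$. A set of tuples satisfies $X\to Y$ if any two of its tuples that agree on $X$ also agree on $Y$. It is *consistent* if it satisfies all of $\Sigma$. We study the following problem.

**Problem 1.1 (REPAIR($\Sigma$)).** The input is a finite metric space $(D_A,d_A)$ for each $A\in U$, and a list $V$ of tuples from $D_U=\prod_A D_A$ with positive integer weights $w_v$. Let $d(s,t)=\sum_A d_A(s[A],t[A])$. Find a nonempty consistent set $S\subseteq D_U$ minimizing $\sum_{v\in V}w_v\,d(v,S)$.

The repaired table replaces each tuple by its nearest center in $S$. Tuples may repeat in $V$, numbers are written in binary, and $n=|V|+\sum_A|D_A|$.

**Center constraints.** Chalermsook and Venkatasubramanian [4] studied median clustering in which the centers must be independent in a conflict graph. Database repair was one of their two applications. They showed that the general problem is hard to approximate within a factor proportional to the aspect ratio of the metric. They also identified the relation between the graph and the metric as the source of its complexity, and examined two such relations: unit-disk graphs and shortest-path metrics.

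Problem 1.1 asks the same question for the relation that a database supplies. The vertices are the tuples of $D_U$, conflicts come from $\Sigma$, and distances add over attributes. As is usual for update repairs, and unlike in [4], a center need not be an input tuple.

Small dependency sets already express familiar clustering problems. For $A\to B$, taking $k$ values of $A$ at negligible distances gives $k$-median. For $\{A\to B,\ AC\to D\}$, taking also $u$ such values of $C$ and one remote value of $D$ per client gives $k$-median with uniform soft capacity $u$.

**Database repair.** Repair with a distance on values goes back to Bohannon et al. [2], who gave hardness results and heuristics. Bertossi et al. [1] studied numerical attributes. When every change costs the same and fresh values are unlimited, every fixed $\Sigma$ has a constant-factor approximation [14, 17]. Exact complexity classifications are known for tuple deletions [17], and for such updates when all left-hand sides are single attributes [13].

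The closest work on metric costs is by Kaminsky et al. [12]. They give an $O(\log n)$-approximation for *coincidence constraints*, a class that is incomparable with functional dependencies. We know of no earlier classification for functional dependencies under metric costs.

### 1.1 Our Contributions

A set $X\subseteq U$ is *closed* if $Y\subseteq X$ implies $Y'\subseteq X$ for every $Y\to Y'$ in $\Sigma$. Write $\mathrm{cl}(X)$ for the smallest closed superset of $X$.

The attributes of $\mathrm{cl}(\emptyset)$ are constant in every consistent set. They can be optimized separately and exactly, and in a reduction they can be given one-point domains. We therefore delete them and assume that $\emptyset$ is closed.

A set $P$ is a *premise* if it is not closed and contains $\mathrm{cl}(Q)$ for every premise $Q\subsetneq P$. The closure of a premise is a *conclusion*. The dependencies $P\to\mathrm{cl}(P)$ form the canonical basis of Guigues and Duquenne [10], in which premises are called pseudo-closed sets.

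Let $\mathcal F$ be the family of all premises and conclusions. Two sets *cross* if they intersect and neither contains the other. If no two members cross, $\mathcal F$ is *laminar* and forms a forest under inclusion. We call $\Sigma$

- **flat** if $\mathcal F$ is laminar and no premise has a child;
- **nested** if $\mathcal F$ is laminar, some premise has a child, and no premise has two;
- **tangled** otherwise.

**Theorem 1.** *Fix $\Sigma$ with $p\ge1$ premises.*

1. *If $\Sigma$ is flat, REPAIR($\Sigma$) has a deterministic polynomial-time $40p$-approximation.*
2. *If $\Sigma$ is nested, it has a randomized polynomial-time $O(\log^{4p+1}n)$-approximation. With binary weights, it is NP-hard to approximate within $\gamma\log n$ for some $\gamma>0$.*
3. *If $\Sigma$ is tangled, it is NP-hard to approximate within $2^n$ with binary weights. With unit weights it is NP-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon>0$.*

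*The lower bounds hold even if every $d_A$ is an ultrametric.*

If $p=0$ there is nothing to repair. So, unless P = NP, a constant factor is achievable exactly for the flat sets. Unless NP $\subseteq$ BPP, a randomized polylogarithmic factor is achievable exactly for the flat and nested sets.

**Table 1.** Summary of results, for binary weights. Lower bounds assume P $\ne$ NP.

| Class | Examples | Upper | Lower |
|---|---|---|---|
| Flat | $\{A\to B,B\to C\}$, $\{A\to B,B\to A\}$, $\{AB\to C,C\to D\}$ | $40p$ | contains $k$-median |
| Nested | $\{A\to B,AC\to D\}$ | $O(\log^{4p+1}n)$ | $\Omega(\log n)$ |
| Tangled | $\{A\to C,B\to C\}$, $\{AB\to C,C\to B\}$, $\{AB\to C,AD\to E\}$, $\{A\to B,C\to D,AC\to E\}$ | none | $2^n$ |

The classes have a plain reading. Think of a conclusion as an entity and of its premises as its keys. In a flat set, entities refer to one another along a forest, and each has keys of its own. In a nested set, a key may include one owner entity, as a room is identified by a building and a number. Sharing an attribute in any other way, or having two owners, rules out approximation.

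The boundary differs from those known for uniform costs. For instance, $\{A\to B,AC\to D\}$ is solvable exactly in that model, while $\{A\to B,B\to C\}$ is NP-hard [14, 17]. Here the second has a constant factor and the first does not.

Two questions remain open for nested sets: the right power of $\log n$, and whether a constant factor is possible for unit weights.

**Organization.** Section 3 proves the lower bounds. Sections 4 and 5 give the algorithms for flat and nested sets, respectively.

## 2 Preliminaries

**Tuples:** For $X\subseteq U$, let $D_X=\prod_{A\in X}D_A$, again with the sum metric $d$. Projection onto $X$ is written $t[X]$ or $S[X]$. The *agreement set* of two tuples is the set of attributes on which they agree. A set of tuples is consistent exactly when all its agreement sets are closed.

**Canonical basis:** We use the following standard facts.

**Observation 2.1.**

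1. *$X$ is closed if and only if it contains $\mathrm{cl}(P)$ for every premise $P\subseteq X$.*
2. *A member of $\mathcal F$ that strictly contains a premise $P$ contains $\mathrm{cl}(P)$.*
3. *If $P$ is a premise, $X$ is closed and $P\not\subseteq X$, then $P\cap X$ is closed.*

*Proof.* A non-closed set with the property in (1) would be a premise, and would then contain its own closure. The converse is clear. Part (2) is immediate from the definitions. For (3), a premise inside $P\cap X$ is strictly inside $P$, so its closure lies in both $P$ and $X$. ∎

We call $S\subseteq D_X$ consistent if it satisfies $P\to\mathrm{cl}(P)$ whenever $\mathrm{cl}(P)\subseteq X$. By (1), this agrees with the earlier definition when $X=U$.

Suppose that $\mathcal F$ is laminar. By (2), the parent of a premise $P$ is $\mathrm{cl}(P)$, and we call $P$ a *key* of its parent. Hence all roots, and all children of premises, are conclusions. Part (1) also gives the following.

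**Observation 2.2.** *If $\mathcal F$ is laminar and $P$ is a premise, then every $X\subsetneq P$ that meets each child of $P$ in a closed set is closed.*

**Handles:** The next lemma lets one attribute control a whole conclusion.

**Lemma 2.** *Let $K$ be a premise and $W=\mathrm{cl}(K)$. There are a closed set $Z\subsetneq K$ and attributes $a\in K\setminus Z$ and $b\in W\setminus K$ with $\mathrm{cl}(Z\cup\{a\})=W$.*

*Proof.* Take a maximal closed $Z\subseteq K$, and any $a$ and $b$ in the stated sets. If $K\not\subseteq\mathrm{cl}(Z\cup\{a\})$, then $K\cap\mathrm{cl}(Z\cup\{a\})$ is closed and larger than $Z$, a contradiction. ∎

We call $(Z,a,b)$ a *handle* of $W$. In a consistent set, two tuples that agree on $Z$ and $a$ agree on all of $W$.

## 3 Hardness of Approximation

### 3.1 Tangled sets

We work with an *extension problem*. Each domain is partitioned into blocks, and we are given a list of rows. A *pinned* row specifies a value for every attribute. A *free* row specifies a block for every attribute. The question is whether values can be chosen within these blocks so that the rows together are consistent.

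**Lemma 3.** *If the extension problem for $\Sigma$ is NP-hard, then the lower bounds of Theorem 1(3) hold.*

*Proof.* Put distinct values at distance $1$ within a block and $\Lambda$ across blocks. Give each pinned row weight $\Lambda$. Replace each free row by any tuple from its blocks, with weight $1$.

A yes-instance has cost at most $|U|n$. In a no-instance, every consistent set misses a pinned row or the product of blocks of a free row, and so costs at least $\Lambda$. Taking $\Lambda>2^n|U|n$ gives the first bound.

For the second, take $\Lambda=n^c$ and replace each pinned row by $\Lambda$ copies. The new instance has size at most $n^{c+1}$ and gap $n^{c-1}/|U|$. Choose $c$ large. ∎

An attribute is *constant* if its domain has one value. A row is *private* on an attribute if it has a singleton block there that no other row uses.

Suppose first that $\mathcal F$ is not laminar. Choose crossing members $F_1,F_2$ with $|F_1|+|F_2|$ minimum. Let $I=F_1\cap F_2$ and $R_i=F_i\setminus I$. Let $Z$ be a maximal closed proper subset of $I$.

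**Lemma 4.** *The set $I$ is closed. If $F_i$ is a premise, then $Z\cup R_i$ is closed. If $F_i$ is a conclusion, it has a handle $(Z_i,a_i,b_i)$ such that $Z_i\cup\{a_i\}\subseteq R_i$ and $Z\cup Z_i$ is closed.*

*Proof.* A premise inside $I$ is strictly inside both $F_1$ and $F_2$. Its closure therefore lies in $I$, so $I$ is closed.

By minimality, a member strictly inside $F_i$ does not cross $F_{3-i}$. It cannot contain $F_{3-i}$ either. So it lies inside $I$ or inside $R_i$.

Let $F_i$ be a premise, and let $Q\subseteq Z\cup R_i$ be a premise. Then $\mathrm{cl}(Q)\subsetneq F_i$, so $\mathrm{cl}(Q)$ lies in $I$ or in $R_i$. In the first case $Q\subseteq Z$, and hence $\mathrm{cl}(Q)\subseteq Z$. Thus $Z\cup R_i$ is closed.

Let $F_i=\mathrm{cl}(K)$ for a premise $K$. Since $I$ is closed, $K\not\subseteq I$, so $K\subseteq R_i$. Apply Lemma 2 to $K$. A premise inside $Z\cup Z_i$ lies inside $Z$ or inside $Z_i$. Both sets are closed, so their union is closed. ∎

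**Lemma 5.** *If $\mathcal F$ is not laminar, the extension problem is NP-hard.*

*Proof.* Make the attributes of $Z$ constant, and make all rows private outside $F_1\cup F_2$. Give each attribute of $I\setminus Z$ the single block $[q]=\{1,\dots,q\}$.

Fix $a\in I\setminus Z$, and call a row's value on $a$ its *color*. By maximality of $Z$ we have $\mathrm{cl}(Z\cup\{a\})=I$. So in any solution, rows of equal color agree on $I$. When we pin a row or build a solution, we write the color on all of $I\setminus Z$. Up to symmetry there are three cases.

**Two premises.** We reduce from completing a partial $q\times q$ Latin square, which is NP-complete [6]. Position $(i,j)$ becomes a row with the singleton block $\{i\}$ throughout $R_1$ and $\{j\}$ throughout $R_2$. Filled positions are pinned to their symbols.

Two positions in one line cannot have the same color, since their agreement set would be the non-closed set $F_1$ or $F_2$. Conversely, a completed square has only the agreement sets $Z$, $I$, $Z\cup R_1$ and $Z\cup R_2$. These are closed by Lemma 4.

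**A premise $F_1$ and a conclusion $F_2$.** We reduce from graph 3-coloring, with $q=3$. For each edge $e$ and endpoint $u$, create a free row with the singleton block $\{e\}$ throughout $R_1$ and $\{u\}$ throughout $R_2$.

Rows of one vertex agree on $R_2$, hence on $F_2$, so they have one color. The two rows of an edge have different colors, since otherwise their agreement set is $F_1$. Conversely, a proper coloring has only the agreement sets $Z$, $I$, $F_2$ and $Z\cup R_1$, all closed.

**Two conclusions.** We reduce from hitting set, with nonempty sets $E_1,\dots,E_m\subseteq[q]$ and budget $k$.

A *hub of size $s$ on side $i$* consists of a new singleton block for each attribute of $Z_i$, and a new block of $s$ numbered values for each attribute of $R_i\setminus Z_i$. Rows in one hub that agree on $a_i$ agree on $F_i$. So a hub carries at most $s$ colors.

Create one hub $H_0$ of size $k$ on side 1. For each $j$, create:

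- a hub $H_j$ of size $|E_j|$ on side 2;
- one free row that uses $H_0$ and $H_j$;
- for each $c\in E_j$, a pinned row of color $c$ in $H_j$. It is private on $R_1$, and its value throughout $R_2\setminus Z_2$ is the rank of $c$ in $E_j$.

The pinned rows fill $H_j$, so the $j$-th free row takes a color in $E_j$. The free rows use at most $k$ colors, which therefore form a hitting set.

Conversely, let $T$ be a hitting set of size at most $k$. Give the $j$-th free row a color $c\in T\cap E_j$. Write the rank of $c$ in $T$ on $R_1\setminus Z_1$, and its rank in $E_j$ on $R_2\setminus Z_2$. Two rows share at most one hub. If they share one on side $i$, their agreement set is $F_i$ or $Z\cup Z_i$. Otherwise it is $Z$ or $I$. All of these are closed. ∎

**Lemma 6.** *If $\mathcal F$ is laminar and a premise $P$ has two children $W_1,W_2$, the extension problem is NP-hard.*

*Proof.* We reduce from 3SAT with three literal occurrences per clause.

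**Construction:** Let $(Z_i,a_i,b_i)$ be a handle of $W_i$, and let $Y_i=W_i\setminus Z_i$. Make $P\setminus(Y_1\cup Y_2)$ constant, and make all rows private outside $P$. Create the following blocks.

- For each variable, a block of size 3 on $a_1$.
- For each literal, a block of size 2 on each other attribute of $Y_1$.
- For each clause, a block of size 5 on $a_2$.
- For each occurrence, a block of size 2 on each other attribute of $Y_2$.

Each occurrence gets two free rows. They use the blocks of that occurrence and of its clause, literal and variable.

**Analysis:** Consider a solution. Rows of different literals differ on $b_1$, and hence on $a_1$. Call a literal *true* if its rows use at least two values of $a_1$. A variable has only three values, so its two literals are not both true.

Similarly, rows of different occurrences differ on $a_2$. A clause has six rows and five values, so the two rows of some occurrence agree on $a_2$, and hence on $W_2$. Their agreement set cannot be $P$, so they differ on $W_1$, and hence on $a_1$. That literal is true. Thus the formula is satisfiable.

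Conversely, take a satisfying assignment and choose one true occurrence in each clause. Give each true literal two projections on $Y_1$, and each false literal one. Give each chosen occurrence one projection on $Y_2$, and each other occurrence two. The block sizes allow distinct projections on $Y_i$ to differ in every attribute.

For each occurrence, let one row use the first projections available to it on both sides, and let the other row use the last. Any two rows then differ throughout $Y_1$ or throughout $Y_2$. Their agreement set is $P\setminus Y_1$, $P\setminus Y_2$ or $P\setminus(Y_1\cup Y_2)$. These are closed by Observation 2.2. ∎

Lemmas 3, 5 and 6 prove Theorem 1(3).

### 3.2 Nested sets

We reduce from set cover, with sets $T_1,\dots,T_q$ whose union is $[m]$. This problem is NP-hard to approximate within $\gamma'\log(m+q)$ for some $\gamma'>0$ [7]. Each element of $[m]$ will correspond to one distance scale.

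Let $P$ be a premise with the single child $W$, and let $(Z,a,b)$ be a handle of $W$. Choose $c\in P\setminus W$ and $f\in\mathrm{cl}(P)\setminus P$. Make $Z$ and $P\setminus(W\cup\{c\})$ constant. Every consistent set then satisfies $a\to b$ and $ac\to f$.

**Construction:** For each $j\in[q]$ we create two groups of input tuples, each tuple having a *deadline* in $[m]$. For every $\ell\in[m]$:

- The *soft* group has exactly $\ell+1$ tuples with deadline at most $\ell$. Its two tuples with deadline 1 are called *twins*.
- The *hard* group has exactly $h_j(\ell)$ such tuples, where $h_j(\ell)=\ell$ if $\ell\in T_j$ and $h_j(\ell)=\ell+1$ otherwise. This function is nondecreasing.

Let $r$ be the number of tuples. Put $\eta=1/(r|U|)$, $M=(q+1)/\eta$ and $\tau=\eta M^{-m}$. A tuple with deadline $\ell$ has weight $M^{m-\ell}$. The domains are as follows.

- $D_a$ is the last set of a chain $A_1\subset\dots\subset A_m$ with $|A_\ell|=q(\ell+1)-1$. Distinct values are at distance $\eta M^{\ell-m}$, where $\ell$ is the least index such that $A_\ell$ contains both. All tuples start at one value of $A_1$.
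- $D_b$ has $q$ blocks of size $r$, with distance $\tau$ within blocks and $q+1$ across them. Both groups of $j$ start in block $j$.
- $D_c$ has one value per group, at mutual distance $q+1$.
- $D_f$ has one value per tuple. The values of twins are at distance $M^{1-m}$, and all other pairs are at distance $q+1$.
- Every remaining non-constant attribute has $r$ values at mutual distance $\tau$. Starting values are arbitrary.

These are ultrametrics, and all numbers have polynomially many bits. For a tuple with deadline $\ell$, moving its $a$-value inside $A_\ell$ costs at most $\eta$. Moving it outside $A_\ell$ costs at least $\eta M=q+1$.

**Analysis:** Consider a repair of cost less than $q+1$. Every tuple meets its deadline, stays in its $b$-block and keeps its $c$-value. An $f$-value can change only to that of a twin, at cost 1. Let $J$ be the set of indices $j$ for which this happens. Then $|J|$ is at most the cost.

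Tuples of different indices have different $a$-values, since $a\to b$. Tuples of one group with different $f$-values have different $a$-values, since $ac\to f$. So index $j$ uses at least $h_j(\ell)$ values of $A_\ell$, and at least $\ell+1$ of them if $j\notin J$.

Since $|A_\ell|<q(\ell+1)$, some index $j$ uses at most $\ell$ values of $A_\ell$. For this index, $j\in J$ and $\ell\in T_j$. Hence $J$ is a cover. If the cost is at least $q+1$, the cover consisting of all $q$ sets also has size at most the cost.

Conversely, let $J$ be a cover. Put $x_j(\ell)=h_j(\ell)$ for $j\in J$, and $x_j(\ell)=\ell+1$ otherwise. Then $\sum_jx_j(\ell)\le|A_\ell|$. Going through $\ell=1,\dots,m$, we can therefore reserve disjoint sets of $a$-values so that index $j$ owns at least $x_j(\ell)$ values in $A_\ell$.

For each $j\in J$, merge the twins into one tuple. Each group of any index $j$ now has at most $x_j(\ell)$ tuples with deadline at most $\ell$. So its tuples can take distinct values reserved for $j$, within their deadlines.

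Give each reserved $a$-value its own value on every other attribute of $W\setminus Z$, using block $j$ on $b$. Give each surviving tuple its own value on every attribute outside $P$, keeping its $f$-value. Two surviving tuples never agree on both $a$ and $c$. Their agreement set is thus a proper subset of $P$ that meets $W$ in $Z$ or $W$, and it is closed by Observation 2.2. The cost is at most $|J|+r|U|\eta=|J|+1$.

An $\alpha$-approximation for REPAIR($\Sigma$) therefore gives a $2\alpha$-approximation for set cover. Since $n$ is polynomial in $m+q$, the lower bound in Theorem 1(2) follows.

## 4 Flat Dependencies

Every $\Sigma$ with a premise contains $k$-median, up to an arbitrarily small additive error. To see this, take a handle $(Z,a,b)$ of a conclusion $W$, make $Z$ constant, and put the given metric on $b$. Give the other attributes of $W\setminus Z$ exactly $k$ values, and give those outside $W$ exactly $|V|$ values, all at negligible distances. A consistent set uses at most $k$ values of $b$. Conversely, any $k$ values can be used with only the agreement sets $Z$ and $W$.

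Our algorithm for flat sets solves one median problem for each premise and then reconciles the answers.

**Step 1: One key at a time.** Let $P$ be a premise and $W=\mathrm{cl}(P)$. Consider choosing centers in $D_W$ for the weighted clients $v[W]$, with at most one center for each value of the projection onto $P$. The conflict graph is a disjoint union of cliques. As noted in [4], this is a case of matroid median, for which Swamy gives a deterministic 8-approximation [20].

The projection of an optimal repair is feasible for this instance. So in polynomial time we obtain a feasible set $S_P\subseteq D_W$ with
$$\sum_vw_v\,r_P(v)\le8\,\mathrm{OPT},\qquad\text{where } r_P(v)=d(v[W],S_P).$$

**Step 2: Combining the keys.** We use greedy filtering in the style of Charikar et al. [5].

**Lemma 7.** *If $\Sigma$ is flat, then for each conclusion $W$ we can compute a consistent set $T_W\subseteq D_W$ such that $d(u[W],T_W)\le5\sum_{P\subseteq W}r_P(u)$ for all $u\in V$. The sum is over premises.*

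*Proof.* We use induction on $|W|$. Let $P_1,\dots,P_k$ be the keys of $W$, and let $W_1,\dots,W_l$ be its other children. All these sets are disjoint. Let $s_j(v)$ be a point of $S_{P_j}$ nearest to $v[W]$, and put $r(v)=\sum_jr_{P_j}(v)$.

Scan $V$ in nondecreasing order of $r$. Select $v$ if, for every $j$, the point $s_j(v)$ differs from $s_j(v')$ for all previously selected $v'$. For each selected $v$, define $t_v\in D_W$ as follows:

- on $P_j$, it equals $s_j(v)$;
- on $W_i$, it is a point of $T_{W_i}$ nearest to $v[W_i]$;
- elsewhere, it equals $v$.

Let $T_W$ consist of these tuples. They differ pairwise on every key, so each $P_j\to W$ holds. Keys have no children, so every other premise inside $W$ lies in some $W_i$. Its dependency holds because $T_W[W_i]\subseteq T_{W_i}$.

For every $u$, there is a selected $v$ with $r(v)\le r(u)$ and $s_j(v)=s_j(u)$ for some $j$. Hence $d(u[W],v[W])\le2r(u)$. It follows that
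$$
\begin{aligned}
d(u[W],t_v)&\le d(u[W],v[W])+r(v)+\sum_i d(v[W_i],T_{W_i})\\
&\le 2\,d(u[W],v[W])+r(u)+\sum_i d(u[W_i],T_{W_i})\\
&\le5r(u)+\sum_i d(u[W_i],T_{W_i}).
\end{aligned}
$$
The induction hypothesis completes the proof. ∎

Finally, for every root $W$ of $\mathcal F$, move each $v[W]$ to a nearest point of $T_W$. Leave the other attributes unchanged. The result is consistent and costs at most $40p\cdot\mathrm{OPT}$. This proves Theorem 1(1).

## 5 Nested Dependencies

When a key contains an owner entity, serving the owner is no longer enough. We need sufficiently many distinct copies of it to supply distinct key values. We express these counts by a monotone circuit, relax the circuit to a linear program, and round one conclusion at a time.

### 5.1 Reduction to a Counting Circuit

As in [12], we begin with a tree embedding. By [8], each $d_A$ can be replaced by a random ultrametric $\rho_A\ge d_A$ with $\mathbb E\,\rho_A(x,y)=O(\log n)\,d_A(x,y)$. Let $\rho=\max_A\rho_A$. Then $d\le|U|\rho$ and $\mathbb E\,\rho=O(\log n)\,d$. It suffices to find an $O(\log^{4p}n)$-approximation for $\rho$.

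Let $0=\lambda_0<\dots<\lambda_L$ be the distances that occur in the $\rho_A$. We have $L<n$.

For $X\in\mathcal F$, an *$X$-cell of level $i$* is an equivalence class of $D_X$ under the relation $\rho\le\lambda_i$. It is a product of one class for each attribute. Cells of different levels are regarded as distinct, and projection preserves the level. The *subcells* of a cell are the cells one level lower that it contains.

We keep only cells that contain the projection of an input tuple. For each $X$, they form a tree with at most $n^2$ nodes.

A *request* is a pair $(v,i)$ with $v\in V$ and $0\le i<L$. Its price is $\kappa_{v,i}=w_v(\lambda_{i+1}-\lambda_i)$. A set $S$ *serves* it if $\rho(v,S)\le\lambda_i$. The $\rho$-cost of a nonempty $S$ equals the total price of its unserved requests.

Call a set $\Delta$ of requests *feasible* if some nonempty consistent set serves all requests outside $\Delta$. We seek a cheap feasible set of requests to drop.

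The circuit has one input gate per request. Its value is $0$ if the request is in $\Delta$, and $1$ otherwise. For a conclusion $W$, a $W$-cell $Q$, a key $P$ of $W$, and a $P$-cell $R$, define
$$\mathrm{need}(Q)=\max\Big\{\mathrm{own}(Q),\sum_{Q'\text{ subcell of }Q}\mathrm{need}(Q')\Big\},\qquad \mathrm{need}(R)=\sum_{Q:\,Q[P]=R}\mathrm{need}(Q).$$
The gate $\mathrm{own}(Q)$ has one of two forms.

- If the parent of $W$ is a premise $P'$, we call $W$ an *owner*. For a $P'$-cell $R'$, put $s_{R'}=|R'[P'\setminus W]|$. Then
$$\mathrm{own}(Q)=\max_{R':\,R'[W]=Q}\lceil\mathrm{need}(R')/s_{R'}\rceil.$$
- Otherwise, $\mathrm{own}(Q)$ is the maximum of the inputs $(v,i)$ such that $v[W]\in Q$ and $i$ is the level of $Q$.

Empty sums and maxima are zero. The circuit is acyclic, because a gate refers only to inputs, to lower levels, or to the parent in $\mathcal F$. We treat each maximum, sum and rounded quotient as a gate, and write $g(\Delta)$ for the value of gate $g$.

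By induction, the gates of a cell depend only on requests of that level or lower whose tuples project into the cell. Their values are at most the number of input tuples that project into the cell, and hence at most $n$.

**Lemma 8.** *A set $\Delta$ is feasible if and only if $\mathrm{need}(R)\le|R|$ for every cell $R$ of every childless premise. In that case a serving set can be built in polynomial time.*

*Proof.* Suppose that a consistent $S$ serves all requests outside $\Delta$. We claim that the gates $\mathrm{own}(Q)$ and $\mathrm{need}(Q)$ of any $X$-cell $Q$ are at most $|S[X]\cap Q|$. This follows by induction through the circuit from four facts:

- A served request puts a point in its cell.
- Subcells are disjoint.
- The projection $S[W]\to S[P]$ is injective when $P$ is a key of $W$.
- For an owner $W$ with parent $P'$, we have $|S[P']\cap R'|\le s_{R'}\,|S[W]\cap R'[W]|$.

This proves necessity.

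For sufficiency, we work upward in $\mathcal F$. For each member $X$ we build a consistent $T_X\subseteq D_X$ with $|T_X\cap Q|\ge\mathrm{need}(Q)$ for every $X$-cell $Q$.

For a childless premise, take $T_P=D_P$. For a premise with child $W$, take $T_P=T_W\times D_{P\setminus W}$. The required counts follow from the hypothesis and from the definition of $\mathrm{own}$, respectively.

For a conclusion $W$, place $\mathrm{need}(Q)-\sum_{Q'}\mathrm{need}(Q')$ tokens at each $W$-cell $Q$, where $Q'$ ranges over its subcells. There are then exactly $\mathrm{need}(Q)$ tokens at or below $Q$. We turn each token at $Q$ into a tuple of $Q$.

For each key $P$, process the tokens in order of increasing level. Give a token at $Q$ an unused element of $T_P\cap R$, where $R=Q[P]$. Every earlier token that received an element of $R$ lies at or below a $W$-cell projecting to $R$. There are only $\mathrm{need}(R)\le|T_P\cap R|$ such tokens, including the current one. So an element is available.

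Any other child $W'$ of $W$ is a conclusion and is not an owner. A token at $Q$ implies that $\mathrm{need}(Q)\ge1$. So some request outside $\Delta$, of that level or lower, has its tuple projecting into $Q$. This gives $\mathrm{need}(Q[W'])\ge1$, and we give the token any element of $T_{W'}\cap Q[W']$. Fill the remaining attributes arbitrarily within $Q$.

The resulting tuples differ pairwise on every key of $W$, and they project into $T_X$ for each child $X$. They therefore form the required set $T_W$.

Finally, consider a request $(v,i)\notin\Delta$. For each root $W$, choose a point of $T_W$ in the level-$i$ cell of $v[W]$. Keep the values of $v$ on all other attributes. These tuples form a consistent serving set. If all requests are dropped, take any one tuple. ∎

### 5.2 LP Relaxation

We use a variable $z_{v,i}\ge0$ for each request. For a gate $g$ and an integer $t\ge0$, we define a quantity $e_g(t)\in[0,\infty]$. It is a fractional measure of how far the dropped requests push $g$ below $t$.

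Put $e_g(0)=0$. For $t\ge1$, use the following rules, where an empty minimum is $\infty$.

| Gate $g$ | $e_g(t)$ |
|---|---|
| input $(v,i)$ | $z_{v,i}$ if $t=1$, and $\infty$ otherwise |
| $\max_h h$ | $\min_h e_h(t)$ |
| $\sum_h h$ | $\min\{\sum_he_h(t_h):\ t_h\in\mathbb Z_{\ge0},\ \sum_ht_h=t\}$ |
| $\lceil h/s\rceil$ | $\min\{e_h((t-1)s+u)/u:\ u\in[s]\}$ |

The division by $u$ accounts for the rounding up. It is in the spirit of knapsack-cover inequalities [3] and of Li's rectangle inequalities for capacitated $k$-median [16].

By induction, $e_g(t)$ is nondecreasing in $t$, and it is infinite for $t>g(\emptyset)$. For $t\le g(\emptyset)$, it is a minimum of linear forms with nonnegative coefficients in the variables on which $g$ depends. Define
$$y_g(z)=\max_{t\ge0}\,\bigl(t-e_g(t)\bigr).$$
This function is nonnegative, convex and nonincreasing in $z$.

**Lemma 9.** *Let $k\ge0$ be an integer.*

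1. *If $z$ is the indicator vector of $\Delta$, then $y_g(z)\le g(\Delta)$.*
2. *For an input gate, $y_g=\max\{0,1-z_g\}$. For a maximum or sum gate, $y_g$ is the maximum or sum, respectively, of the values $y_h$ of its inputs.*
3. *Suppose that $y_g(z)\le k+1-\delta$ with $0<\delta\le1$, and that $z'\ge z/\delta$ on the variables on which $g$ depends. Then $y_g(z')\le k$.*
4. *If $g=\lceil h/s\rceil$ and $y_g(z)\le k$, then $y_h(2z)\le ks$.*

*Proof.* For (1), we show by induction that $e_g(t)\ge t-g(\Delta)$. Only the case $g=\lceil h/s\rceil$ with $j=t-g(\Delta)\ge1$ needs an argument. Here $h(\Delta)\le(t-j)s$, so
$$e_h((t-1)s+u)\ge(j-1)s+u\ge ju.$$

Part (2) follows directly from the definitions.

For (3), let $t\ge k+1$. At $z$ we have $e_g(t)\ge t-k-1+\delta\ge\delta(t-k)$. So at $z'$ we have $e_g(t)\ge t-k$.

For (4), let $t'>ks$. Write $t'=(t-1)s+u$ with $t\ge k+1$ and $u\in[s]$. At $z$ we have
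$$e_h(t')\ge u\,e_g(t)\ge u,\qquad e_h(t')\ge e_h((t-1)s)\ge s\,e_g(t-1)\ge s(t-1-k).$$
Adding the two bounds gives $2e_h(t')\ge t'-ks$. ∎

Our relaxation is
$$\text{(LP)}\qquad\min\ \kappa\cdot z\quad\text{s.t.}\quad z\ge0,\quad y_{\mathrm{need}(R)}(z)\le|R|\ \text{ for all cells $R$ of childless premises.}$$
By Lemmas 8 and 9(1), its value is at most the optimal $\rho$-cost.

Each constraint is a finite family of linear inequalities with coefficients of polynomial size. Dynamic programming computes $e_g(t)$ for all $g$ and all $t\le n$, together with a linear form that attains it. This gives a separation oracle, so the ellipsoid method [9] solves (LP) in polynomial time.

### 5.3 LP Rounding Algorithm

A *demand* is a pair $(g,k)$ consisting of a gate and a nonnegative integer. A vector $z$ *meets* it if $y_g(z)\le k$. A set $\Delta$ meets it if $g(\Delta)\le k$.

The main step moves demands from the keys of a conclusion to its $\mathrm{own}$ gates. The rounding must be independent across cells of one level, so that sums are controlled. It must also be correlated along a chain of cells, so that one tuple is not charged at every level. We obtain both properties by applying systematic sampling [18] along heavy paths [19].

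**Lemma 10.** *Let $W$ be a conclusion. Suppose that $z$ meets a demand $(\mathrm{need}(R),k_R)$ for every cell $R$ of every key of $W$. In expected polynomial time we can find a vector $z'\ge z$ and integers $k_Q\ge0$, one for each $W$-cell $Q$, such that:*

1. *$z'$ meets every demand $(\mathrm{own}(Q),k_Q)$;*
2. *every $\Delta$ that meets these new demands meets the given ones;*
3. *$\kappa\cdot z'=O(\log^4n)\,\kappa\cdot z$.*

*Proof.* Write $y(Q)=y_{\mathrm{need}(Q)}(z)$. By Lemma 9(2), $y(Q)$ is at least $y_{\mathrm{own}(Q)}(z)$, and at least the sum of $y$ over the subcells of $Q$.

**Step 1: Sampling.** Decompose the tree of $W$-cells into heavy paths, so that each root-to-leaf path meets at most $H=O(\log n)$ of them.

Working from the root, assign to each $Q$ an interval $J(Q)=[\alpha_Q,\alpha_Q+y(Q))$. The intervals of its subcells are placed disjointly inside $J(Q)$, and that of the heavy subcell starts at $\alpha_Q$. All cells on a heavy path $\sigma$ then share a left endpoint $\alpha_\sigma$.

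A *trial* draws an independent uniform $\theta_\pi\in[0,1)$ for every heavy path $\pi$. For every $Q$ in the subtree rooted at the top of $\pi$, it sets
$$x_\pi(Q)=|J(Q)\cap(\theta_\pi+\mathbb Z)|.$$
This is at least the sum of $x_\pi$ over the subcells of $Q$. If $Q$ lies on the heavy path $\sigma$, then
$$x_\pi(Q)=\lceil y(Q)-\varphi_{\pi,\sigma}\rceil,\qquad\text{where }\varphi_{\pi,\sigma}=(\theta_\pi-\alpha_\sigma)\bmod1.\tag{1}$$
The variable $\varphi_{\pi,\sigma}$ is uniform on $[0,1)$. Hence $x_\pi(Q)$ has mean $y(Q)$, and it equals $\lfloor y(Q)\rfloor$ plus a Bernoulli variable.

Run $N=\lceil\log_2(10|U|n^2)\rceil$ independent trials. Let $k_Q$ be the minimum of $x_\pi(Q)$ over all trials and all $\pi$ for which it is defined.

**Step 2: Scaling.** For $v\in V$, consider the path of cells that contain $v[W]$. Let $m_v$ be the maximum of $1/(1-\varphi_{\pi,\sigma})$ over all trials and all pairs of heavy paths that meet this path, with $\pi$ equal to or above $\sigma$. Set $z'_{v,i}=m_vz_{v,i}$.

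To prove part 1, take the trial and the path $\pi$ that attain $k_Q$, and let $\sigma$ be the heavy path through $Q$. By equation (1),
$$y_{\mathrm{own}(Q)}(z)\le y(Q)\le k_Q+\varphi_{\pi,\sigma}.$$
The gate $\mathrm{own}(Q)$ depends only on tuples $v$ with $v[W]\in Q$. Each of them has $m_v\ge1/(1-\varphi_{\pi,\sigma})$. Lemma 9(3), with $\delta=1-\varphi_{\pi,\sigma}$, gives $y_{\mathrm{own}(Q)}(z')\le k_Q$.

To prove part 2, suppose that $\Delta$ meets all the new demands. Induction up the tree gives $\mathrm{need}(Q)\le x_\pi(Q)$ in every trial, whenever the right side is defined.

Fix a cell $R$ of a key $P$. The cells $Q$ with $Q[P]=R$ have the same level, so they lie on distinct heavy paths $\pi(Q)$. The variables $x_{\pi(Q)}(Q)$ are therefore independent. Their sum has mean $y_{\mathrm{need}(R)}(z)\le k_R$.

A sum of independent Bernoulli variables is at most the ceiling of its mean with probability at least $1/2$ [11]. So each trial has $\sum_Qx_{\pi(Q)}(Q)\le k_R$ with probability at least $1/2$. One such trial suffices to give $\mathrm{need}(R)\le k_R$. There are at most $|U|n^2$ cells $R$, so all of them have such a trial with probability at least $9/10$.

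To prove part 3, note that there are at most $K=Nn^4$ triples consisting of a trial, $\pi$ and $\sigma$. With probability at least $9/10$, all the numbers $1/(1-\varphi_{\pi,\sigma})$ are at most $10K$. Also,
$$\mathbb E\min\{1/(1-\varphi_{\pi,\sigma}),\,10K\}=1+\ln(10K)=O(\log n).$$
Each $m_v$ is a maximum of at most $NH^2$ of these numbers. Hence $\mathbb E\min\{m_v,10K\}=O(\log^4n)$. By Markov's inequality, part 3 holds with probability at least $8/10$.

The events used for parts 2 and 3 can be checked, and they hold together with probability at least $7/10$. We repeat until they do.

To use finitely many random bits, draw each $\theta_\pi$ from the multiples of $1/B$, where $B$ is a common denominator of the interval endpoints. The distribution of the $x_\pi(Q)$ is unchanged, and the upper bounds on $1/(1-\varphi_{\pi,\sigma})$ remain valid. ∎

**Algorithm:** Start with an optimal solution $z$ of (LP), and with the demands $(\mathrm{need}(R),|R|)$ for the cells of childless premises. Process the conclusions $W$ in order of increasing size.

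For each $W$, apply Lemma 10 and set $z\leftarrow z'$. Discard the demands on the keys of $W$, and add new ones as follows.

- If $W$ is an owner with parent $P'$, double $z$. For each $P'$-cell $R'$, add the demand $(\mathrm{need}(R'),\,k_Qs_{R'})$, where $Q=R'[W]$.
- Otherwise, add the demand $(g,k_Q)$ for each $W$-cell $Q$ and each input gate $g$ of $\mathrm{own}(Q)$.

At the end, take $\Delta=\{(v,i):z_{v,i}\ge1\}$, and output the serving set given by Lemma 8.

**Correctness:** Each key of $W$ is either childless or has exactly one child, which was processed earlier. So when $W$ is processed, every cell of every key carries one demand, as Lemma 10 requires.

The algorithm maintains two invariants.

1. *The vector $z$ meets all current demands.* For new demands, this follows from Lemma 10(1) and from parts 2 and 4 of Lemma 9. Other demands remain met because $z$ only increases.
2. *Every set that meets all current demands is feasible.* This holds initially by Lemma 8. The new demands imply $\mathrm{own}(Q)\le k_Q$ for all $Q$, so by Lemma 10(2) they imply the discarded ones.

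At the end, all demands are on input gates. Those with $k\ge1$ are met by every set. Those with $k=0$ have $z_g\ge1$ by Lemma 9(2), so $\Delta$ meets them. Thus $\Delta$ is feasible, and its price is at most $\kappa\cdot z$.

There are at most $p$ conclusions, and each multiplies $\kappa\cdot z$ by $O(\log^4n)$. Together with the tree embedding, this gives expected cost $O(\log^{4p+1}n)\cdot\mathrm{OPT}$. Bounding the number of repetitions in Lemma 10 and keeping the best of several independent runs gives the same ratio in polynomial time, with high probability. This completes the proof of Theorem 1. ∎
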